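\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}

\title{A Zero-One Law for Heavy Attentions:\\ Time, Space, and Streaming for General Score Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An attention mechanism applies a non-negative score function $f$ to the inner products of a query with $n$ keys in $\R^d$, and normalizes the results. Kannan, Bhattacharya, Kacham and Woodruff showed that for $f(x)=|x|^p$, a ``universal set'' of keys, of size independent of $n$, contains the large scores of every query. We determine which piecewise monotone functions have this property. They are exactly the \emph{doubling} functions, whose supremum over an interval grows by a bounded factor when the interval is doubled. For these, with no assumption on the data, there is a universal set of size $\poly(d)/\eps$, the attention output can be approximated in time near-linear in $n$, and a streaming cache of $\poly(d,\log n,1/\eps)$ tokens serves all future queries. For the others, $\Omega(n)$ bits of memory are necessary already when $d=3$. More generally, for every piecewise monotone $f$, every range of logits and every $d\ge3$, we express the optimal universal set size and cache size, up to a polynomial, by one explicit minimization over a single real variable. The main tool is a coreset for covering points by several parallel slabs whose size is polynomial in $d$ and independent of $n$ and of the bit length. We also find the exact exponent of $d$ for score functions with one valley, and the exact worst-case sum of sensitivities of softmax on any compact convex domain.
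\end{abstract}

\section{Introduction}
Let $K$ and $V$ be $n\times d$ matrices of keys and values, with $\|V_j\|_2\le 1$, and let $f$ be a non-negative function. A query $q\in\R^d$ has \emph{logits} $x_j=\langle q,K_j\rangle$, \emph{normalizer} $Z(q)=\sum_j f(x_j)$, \emph{scores} $A_j(q)=f(x_j)/Z(q)$, and \emph{output} $\sum_j A_j(q)V_j$. Softmax is the case $f(x)=e^x$. Answering $n$ queries directly takes quadratic time and requires keeping every token. Much work on efficient transformers replaces the exponential by another function in order to avoid these costs. Which choices of $f$ succeed?

Kannan, Bhattacharya, Kacham and Woodruff \cite{KBKW} gave this question a precise form. A set $U\subseteq[n]$ is \emph{universal} if $A_j(q)\ge\eps$ implies $j\in U$, whatever the query. They obtain $|U|\le\Psi^f/\eps$, where $\Psi^f$ bounds the sum of the sensitivities $\sup_qA_j(q)$. For $|x|^p$ with $p\ge1$ this gives $d^{\max(1,p/2)}/\eps$. For the Huber and Tukey functions it gives $O(d\log n/\eps)$, by \cite{MMWY}. The general theory of sensitivities and sparsification \cite{CWW,MMWY,TWZBF,JLLS} supplies sufficient conditions of this kind for functions that are approximately increasing in $|x|$ and have polynomially bounded growth. In the other direction, small coresets are impossible for certain monotone functions, such as the logistic loss and the sigmoid \cite{MSSW,TJF}. For softmax with bounded inputs, the required memory is now known almost exactly in high dimension \cite{KSHZK,LAK,CFIKKP1,CFIKKP2}. We are not aware of an earlier necessary and sufficient condition on $f$, or of matching bounds for general $f$.

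We allow $f:\cL\to[0,\infty)$, not identically zero, to be defined on any interval $\cL\subseteq\R$. A query is \emph{admissible} if its logits lie in $\cL$. Thus $\cL=\R$ means that nothing is assumed about the data, and $\cL=[-R,R]$ means that logits are bounded. Scores and outputs are considered only when $Z(q)>0$. Let $u_f(d,\eps)$ be the supremum, over all $n$ and $K$, of the size of the smallest set that is universal for the admissible queries.

We say that $f$ has at most $m$ \emph{valleys} if each set $\{f\le\lambda\}$ is a union of at most $m$ intervals. Every function with $m$ monotone pieces qualifies, and continuity is not required.

\subsection{Our Contributions}

{\bf The Size of a Universal Set.} For $I=[c-\rho,c+\rho]$ with $\rho\ge0$, write $\theta I=[c-\theta\rho,c+\theta\rho]$. For $\theta>1$, the \emph{growth} $G_f(\theta)\ge1$ is the least number such that
\[
f(y)\le G_f(\theta)\,\sup_I f\qquad\text{for all compact intervals } I\subseteq\cL \text{ and all } y\in\theta I\cap\cL .
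\]
It is $\infty$ if there is no such number. Define
\[
\Gamma_f(d)=\inf_{\theta>1}G_f(\theta)\,E_d(\theta),\qquad\text{where}\quad E_d(\theta)=(1-\theta^{-2})^{-d/2}.
\]

\begin{theorem}\label{thm:main}
If $f$ has at most $m$ valleys, $d\ge3$ and $0<\eps\le1/2$, then
\[
\frac{\Gamma_f(d)^{1/4}}{20\,\eps}\;\le\;u_f(d,\eps)\;\le\;\frac{(d\,\Gamma_f(d))^{O(m^4)}}{\eps}.
\]
The implied constant is absolute. The lower bound holds for every $f$.
\end{theorem}

Since the constants do not depend on $f$, the function may vary with $d$ or $n$. Table~\ref{tab:ex} gives examples.

\begin{table}[h]
\centering
\begin{tabular}{llll}\toprule
$f(x)$ & $\cL$ & $G_f(\theta)$ & $\Gamma_f(d)$\\\midrule
$|x|^p$ & $\R$ & $\theta^p$ & $\big((p+d)^{p+d}/(p^pd^d)\big)^{1/2}$\\
Huber, $\min(x^2,1)$, $\log(1+x^2)$ & $\R$ & $\theta^2$ & $\Theta(d)$\\
distance to a set of $m$ points & $\R$ & $\le m\theta$ & $O(m\sqrt d)$\\
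any monotone function & $\R$ & $\sup f/\inf f$ & $\sup f/\inf f$\\
$e^x$ & $[-R,R]$ & $e^{2R(\theta-1)/(\theta+1)}$ & $(1+R/d)^{\Theta(d)}$\\\bottomrule
\end{tabular}
\caption{The quantities in Theorem~\ref{thm:main} for some score functions.}\label{tab:ex}
\end{table}

{\bf Time, Space and Streaming.} The same quantity controls the cost of approximating the whole output. Our algorithms are told $m$, and numbers $\theta>1$ and $g\ge G_f(\theta)$ with $gE_d(\theta)\le2\Gamma_f(d)$. They use nothing else about $f$ to select tokens.

\begin{theorem}\label{thm:alg}
Fix $m$. Let $f,d,\eps$ be as in Theorem~\ref{thm:main}, let $\Gamma=\Gamma_f(d)$, and let $0<\delta\le1/2$. In parts 1 and 2, assume $\Gamma<\infty$.
\begin{enumerate}
\item A deterministic one-pass algorithm maintains a universal set while storing $\poly(d\Gamma)/\eps$ keys. A randomized one-pass algorithm maintains $\poly(d\Gamma,\log(n/\delta))/\eps^2$ weighted tokens such that, with probability $1-\delta$, at all times and for all admissible queries, they give the normalizer within a factor $1\pm\eps$ and the output within Euclidean distance $\eps$. The stream may depend on the earlier contents of the cache.
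\item Given $n$ admissible queries, with or without a causal mask, we can compute all normalizers and outputs to this accuracy, and a list of entries containing all scores that are at least $\eps$, in time $n\cdot\poly(d\Gamma/\eps,\log(n/\delta))$ with probability $1-\delta$.
\item Any randomized summary of at most $n$ tokens which, for each fixed admissible query, gives the output within $1/2$ with probability $2/3$ must use $\Omega(\min(n,\Gamma^{1/4}))$ bits.
\end{enumerate}
\end{theorem}

When $m=1$, the time per token in part 1 is $\poly(d\Gamma/\eps,\log(n/\delta))$. When $m\ge2$, our bound on it has an additional factor $(d\Gamma)^{O(d)}$. Part 2 has no such factor.

{\bf A Zero-One Law.} Call $f$ \emph{doubling} if $G_f(2)<\infty$.

\begin{corollary}\label{cor:01}
Let $f$ be a fixed function with finitely many valleys. If $f$ is doubling, then it has universal sets of size $\poly(d)/\eps$, caches of $\poly(d,\log n,1/\eps)$ tokens, and an approximation algorithm running in time $n\cdot\poly(d,\log n,1/\eps)$. Otherwise, for every $n$ there are $n$ keys in $\R^3$ each of which receives a score of at least $9/10$ from some query, and every summary needs $\Omega(n)$ bits.
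\end{corollary}

So dimension three decides all dimensions, and the universal set size of a fixed such $f$ is never finite but superpolynomial in $d$. On $\R$, every monotone function with $\sup f/\inf f=\infty$ is on the hard side, including softmax, sigmoid, softplus and all powers of ReLU.

{\bf Outline of the Proof.} We look for a few keys $B$ on which the maximum of $f$ is comparable to its maximum on all keys, for every query. Sublevel sets of $f$ are unions of $m$ intervals. It therefore suffices that any $m$ parallel slabs covering $B$ also cover $K$ once each slab is dilated in proportion to \emph{its own} width. For one slab this is approximation of a convex body by a polytope, which Barvinok \cite{Bar} solves by lifting to polynomials. For two non-parallel slabs no small $B$ exists \cite{HP}, and the constructions for integer points grow with the bit length and are exponential in $d$ for slabs \cite{EV,TWZBF}.

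The difficulty with parallel slabs is that their widths can have arbitrarily large ratios, as happens for $f(x)=|x|^{\sqrt2}|x-1|$. A low-degree polynomial can mask out the keys in a wide slab only approximately, and the error can be far larger than a narrow slab. We round the approximate masks to exact $0/1$ vectors. By integrality, the rounded masks of all queries together still span a space of small dimension. We can then multiply by them and pass to the next scale, however small it is.

{\bf Two Sharp Cases.} Section~\ref{sec:sharp} removes the polynomial slack in two settings. For one-valley functions with a minimum and unbounded dynamic range, $u_f(d,\eps)=d^{\max(1,p/2)+o(1)}/\eps$, where $p$ is the exponent of $G_f$. The Huber and Tukey bounds become $\Theta(d/\eps)$. For softmax with queries and keys in a compact convex set, $\Psi^f$ equals the Gaussian capacity of that set.

{\bf Notation:} Products and functions of vectors are taken entrywise. For subspaces $\mathcal X,\mathcal Y\subseteq\R^n$, we write $\mathcal X\cdot\mathcal Y$ for the span of all products $xy$ with $x\in\mathcal X$, $y\in\mathcal Y$. Its dimension is at most $\dim\mathcal X\dim\mathcal Y$. The restriction of $y$ to $B\subseteq[n]$ is $y|_B$. Time counts arithmetic operations, comparisons and evaluations of $f$. Throughout, $d\ge3$.

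\section{Connection to Slab Covers}\label{sec:slab}
Put $\kappa=300m^4$. This section proves the following geometric statement.

\begin{theorem}\label{thm:slab}
For every $\theta>1$ there is $S=(dE_d(\theta))^{O(m^2)}$ such that every $K$ has a subset $B\subseteq[n]$ of size at most $S$ with this property: for every $q\in\R^d$, if at most $m$ compact intervals $I_h$ cover $\{\langle q,K_b\rangle:b\in B\}$, then the intervals $\theta^\kappa I_h$ cover $\{\langle q,K_j\rangle:j\in[n]\}$.

Such a set can be found in time $n\,\poly(S)+S^{O(d)}$, or $n\,\poly(S)$ if $m=1$. A set with the property for all $q$ in a given finite set $\cQ$ can be found in time $(n+|\cQ|)\,\poly(S)$.
\end{theorem}

Since $E_d(\sqrt d)\le2$, the choice $\theta=\sqrt d$ makes both the size and the dilation polynomial in $d$. We begin with the approximate masks.

\begin{lemma}\label{lem:poly}
There is a degree $\ell=\ell(d,m,\theta)\ge1$ with $D:=\binom{d+\ell}{d}\le(dE_d(\theta))^{O(m)}$ such that the following holds. Take a non-empty family of at most $m$ compact intervals $I$, each with $0\notin\theta^\kappa I$. Then there are an interval $J=(-r,r)$ and a polynomial $P$ of degree at most $\ell$ such that:
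\begin{enumerate}
\item each $I$ is contained in $J$ or disjoint from $J$, and at least one is disjoint from $J$;
\item $P(0)=1$, and $|P-\one_J|\le(2D)^{-12m}$ on each $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T=(\theta+1)/(\theta-1)$. Since $0\notin\theta I$, each interval satisfies $0<\max_I|x|\le T\min_I|x|$. Let $R$ be the largest $|x|$ on the intervals, and fix $\Lambda\ge2$, to be chosen below. Declare an interval attaining $R$ to be \emph{outer}, and let $r$ always denote the least $|x|$ on the outer intervals. While another interval has a point with $|x|>r/\Lambda$, declare it outer too. Each step divides $r$ by at most $\Lambda T$. At the end,
\[
R/r\le(\Lambda T)^m,
\]
and the remaining, \emph{inner}, intervals lie in $[-r/\Lambda,r/\Lambda]$. This gives part 1.

We will find $P_0$ with $P_0(0)=1$ and $|P_0-\one_J|\le\beta\le1/10$ on the intervals, and compose it with the usual majority polynomial
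\[
\mathrm{Maj}_t(y)=\sum_{i=t}^{2t-1}\binom{2t-1}{i}y^i(1-y)^{2t-1-i}.
\]
We have $\mathrm{Maj}_t(1)=1$ and $\mathrm{Maj}_t(1-y)=1-\mathrm{Maj}_t(y)$. For $|y|\le\beta$ we have $|\mathrm{Maj}_t(y)|\le4^{t}\beta^t(1+\beta)^{t-1}\le(5\beta)^t$. Thus $P=\mathrm{Maj}_t\circ P_0$ has $P(0)=1$, error at most $(5\beta)^t$, and degree at most $2t\deg P_0$.

\emph{Case $\theta\ge2$.} Here $T\le3$. Set $\beta=\theta^{-132m^2}/5$ and $\Lambda=2m/\beta$. Let $P_0(x)=\prod(1-x/c)$, where $c$ ranges over the centers of the outer intervals. On an inner interval, $|P_0-1|\le(1+1/\Lambda)^m-1\le\beta$. On an outer interval, its own factor is at most $\theta^{-\kappa}$ in absolute value. Each other factor is at most $1+R/r\le(6\Lambda)^m\le\theta^{138m^3}$. So $|P_0|\le\theta^{-162m^4}\le\beta$ there.

Take $t=\lceil d/\theta^3\rceil$ and $\ell=2mt$. Then $D\le(e(1+d/\ell))^\ell\le(e(1+\theta^3))^\ell\le\theta^{10mt}$. Hence $2D\le\theta^{11mt}$ and $(5\beta)^t\le(2D)^{-12m}$. If $t=1$, then $D\le(d+1)^{2m}$. Otherwise $t\le2d/\theta^3$, and $\ln D\le20md/\theta^2\le40m\ln E_d(\theta)$.

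\emph{Case $\theta<2$.} Here $T>3$. Set $\beta=1/10$, $\Lambda=10$, and $P_0(x)=(1-x^2/R^2)^{\lceil3R^2/r^2\rceil}$. On the outer intervals, $0\le P_0\le e^{-3}$. On the inner ones, $1\ge P_0\ge1-4/100$. The degree of $P_0$ is at most $h=\lceil8(10T)^{2m}\rceil$.

Take $t=dh$ and $\ell=2dh^2$. Then $2D\le2(e(1+2h^2))^d\le h^{3d}$. As $h\ge8\cdot900^m$, we have $h\ge36m\log_2h$, so $(5\beta)^t=2^{-dh}\le(2D)^{-12m}$. Finally, $E_d(\theta)^{2/d}=(T+1)^2/(4T)\ge\max(T/4,4/3)$. This gives $T\le E_d(\theta)^{12/d}$, and so $D\le T^{O(md)}\le E_d(\theta)^{O(m)}$.
\end{proof}

Next we show that rounding at most doubles the dimension. The proof uses the standard fact that a non-singular integer matrix has determinant at least $1$ in absolute value.

\begin{lemma}\label{lem:round}
Let $\cV\subseteq\R^n$ have dimension at most $k$, where $k\ge1$. The vectors in $\{0,1\}^n$ at $\ell_\infty$-distance less than $(2k)^{-2}$ from $\cV$ span a space of dimension less than $2k$.
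\end{lemma}

\begin{proof}
Otherwise $2k$ such vectors and $2k$ coordinates form a non-singular $0/1$ matrix $N$. Its singular values are at most $2k$. It differs from a matrix of rank at most $k$ by a matrix of operator norm less than $1/(2k)$. So its $k$ smallest singular values are less than $1/(2k)$. Hence $|\det N|<1$, a contradiction.
\end{proof}

We also use the approximate barycentric spanners of Awerbuch and Kleinberg \cite{AK}, in the following form. Given a subspace $\mathcal Y\subseteq\R^n$ of dimension $k$, one can find in time $n\,\poly(k)$ a set $B$ of $k$ coordinates such that $\|y\|_\infty\le2k\,\|y|_B\|_\infty$ for all $y\in\mathcal Y$.

\begin{proof}[Proof of Theorem~\ref{thm:slab}]
Take $\ell$ and $D$ from Lemma~\ref{lem:poly}. Put $\Delta=(2D)^m\ge8^m$, $\eta=\Delta^{-12}$ and $S=4\Delta^2$. Let $\cP\subseteq\R^n$ consist of the evaluations at $K_1,\dots,K_n$ of all polynomials of degree at most $\ell$. Then $\one\in\cP$ and $\dim\cP\le D$.

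\emph{The spaces of masks.} We maintain subspaces $\cW_0,\dots,\cW_m$ of $\R^n$, and write $\cV_i=\cW_i\cdot\cP\supseteq\cW_i$. The space $\cW_0$ is spanned by $\one$. The others start as $\{0\}$ and only grow. The invariant is that, for $0\le i<m$,
\begin{equation}\label{eq:inv}
\cW_{i+1}\text{ is spanned by $0/1$ vectors at $\ell_\infty$-distance less than }\Delta^{-2}\text{ from }\cV_i .
\end{equation}
It implies $\dim\cW_i\le(2D)^i$, by induction on $i$ and Lemma~\ref{lem:round} with $k=D(2D)^i\le\Delta/2$. So $\mathcal X=\cV_0+\dots+\cV_{m-1}+\cW_m$ has dimension at most $2\Delta$, and $\mathcal Y=\mathcal X\cdot\mathcal X\supseteq\mathcal X$ has dimension at most $S$. Let $B$ be a spanner for the current $\mathcal Y$. Then $|B|\le S$ and
\begin{equation}\label{eq:span}
\|y\|_\infty\le8\Delta^2\,\|y|_B\|_\infty\qquad\text{for all }y\in\mathcal Y .
\end{equation}

\emph{The algorithm.} A \emph{pattern} of $q$ is a vector $\chi=(\one_J(\langle q,K_b\rangle))_{b\in B}$, where $J$ is an interval. The pattern is \emph{missing at level $i$}, for $0\le i<m$, if $\chi\notin\cW_{i+1}|_B$ but some $v\in\cV_i$ has $\|v|_B-\chi\|_2\le2\Delta\eta$.

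Suppose some query has a missing pattern. On $B$ we have $|v^2-v|\le4\Delta\eta$. Since $v^2-v\in\mathcal Y$, \eqref{eq:span} gives $|v^2-v|\le32\Delta^3\eta$ on all of $[n]$. Thus every coordinate of $v$ is within $64\Delta^3\eta<\Delta^{-2}$ of $\{0,1\}$. Round $v$ to $\hat v\in\{0,1\}^n$. Then $\hat v|_B=\chi$, so $\hat v\notin\cW_{i+1}$. Add $\hat v$ to $\cW_{i+1}$, recompute $\mathcal Y$ and $B$, and repeat. Invariant \eqref{eq:inv} is preserved because the spaces $\cV_i$ only grow. Each update increases $\sum_{i\ge1}\dim\cW_i\le2\Delta$. So after at most $2\Delta$ updates, no query has a missing pattern. We output the final $B$.

\emph{Correctness.} Let $x=Kq$. Suppose that the intervals $I_h$ cover the entries of $x|_B$, but some $x_j$ lies in no $\theta^\kappa I_h$. Put $z=x-x_j\one$, and translate the intervals by $-x_j$. We construct open intervals $J_i$ symmetric about $0$, and vectors $w^i\in\cW_i$, such that:
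\begin{enumerate}
\item[(a)] each $I_h$ is contained in or disjoint from $J_i$, and at most $m-i$ are contained in it;
\item[(b)] $w^i|_B=\one_{J_i}(z)|_B$ and $w^i_j\ge1-8i\Delta^2\eta$.
\end{enumerate}
Start with $J_0=\R$ and $w^0=\one$. Suppose some $I_h$ is contained in $J_i$, so that $i<m$. Apply Lemma~\ref{lem:poly} to the intervals contained in $J_i$, obtaining $J_{i+1}$ and $P$. One of these intervals is disjoint from $J_{i+1}$, so $J_{i+1}\subset J_i$ and (a) holds for $i+1$.

Let $v=w^iP(z)\in\cV_i$. Then $v_j=w^i_j$, because $z_j=0$. For $b\in B$ with $z_b\notin J_i$, both $v_b$ and $\one_{J_{i+1}}(z_b)$ are exactly zero, however large $P(z_b)$ is. For the other $b\in B$, they differ by at most $\eta$. Hence $v|_B$ is within Euclidean distance $2\Delta\eta$ of the pattern $\one_{J_{i+1}}(z)|_B$. This pattern is not missing, so it equals $w^{i+1}|_B$ for some $w^{i+1}\in\cW_{i+1}$. Applying \eqref{eq:span} to $w^{i+1}-v$ gives (b) for $i+1$.

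For some $i\le m$, no interval is contained in $J_i$. Then $w^i|_B=0$, and so $w^i=0$ by \eqref{eq:span}. But $w^i_j\ge1-8m\Delta^{-10}>0$, a contradiction.

\emph{Running time.} An update takes time $n\,\poly(S)$. A query has $O(S^2)$ patterns, and each is tested by least squares on the coordinates in $B$, in time $\poly(S)$. The correctness argument for $q$ uses only the patterns of $q$. This proves the bound for a finite set $\cQ$. To handle all queries, test one point in each of the $S^{O(d)}$ faces of the arrangement of hyperplanes $\langle q,K_b-K_{b'}\rangle=0$, for $b,b'\in B$. If $m=1$, the argument uses only the zero pattern, which is never missing, so the initial $B$ already works.
\end{proof}

\section{Attention Scores Using a General $f$}\label{sec:upper}
The dilation $\theta^\kappa$ costs only a power of the growth.

\begin{lemma}\label{lem:growth}
For every $f$ and every integer $k\ge1$, we have $G_f(\theta^k)\le G_f(\theta)^{2k}$.
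\end{lemma}

\begin{proof}
Let $\mu=(1+\theta)/2$. A point $y$ lies in $\theta I$ exactly when the convex hull of $I\cup\{y\}$ has length at most $\mu|I|$. If $y\in\theta^kI\cap\cL$, this hull has length at most $\theta^k|I|\le\mu^{2k}|I|$. Extend $I$ towards $y$ in $2k$ steps, each multiplying its length by at most $\mu$. Each step stays in $\cL$ and multiplies the supremum of $f$ by at most $G_f(\theta)$.
\end{proof}

For the rest of this section, $\Gamma=\Gamma_f(d)$ is finite, and $\theta,g$ are as in the introduction. Put $G=g^{2\kappa}\ge G_f(\theta^\kappa)$. Then $SG\le(d\Gamma)^{O(m^4)}$. We peel off layers of keys, as in \cite{AHY}.

\begin{lemma}\label{lem:peel}
For every $s\ge1$ there is a set $U$ of at most $sS$ keys such that every admissible $q$ and every $j\notin U$ satisfy $f(x_j)\le(G/s)\sum_{l\in U}f(x_l)$.
\end{lemma}

\begin{proof}
Take $B$ from Theorem~\ref{thm:slab}, and let $\lambda=\max_{b\in B}f(x_b)$. Write $\{f\le\lambda\}$ as a union of at most $m$ intervals. Replace each by the convex hull of the logits $x_b$, $b\in B$, that it contains, discarding it if there are none. The $\theta^\kappa$-dilates of these compact intervals cover all logits. Hence $f(x_j)\le G\lambda$ for all $j$.

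Remove $B$ and repeat on the remaining keys, until $s$ layers have been removed or no key is left. Let $U$ be the union of the layers. If $j\notin U$, each layer contributes at least $f(x_j)/G$ to the sum.
\end{proof}

With $s=\lceil G/\eps\rceil$, every $j\notin U$ has $A_j(q)\le\eps/(1+\eps)<\eps$. This proves the upper bound in Theorem~\ref{thm:main}.

To approximate outputs, we keep $U$ and sample the other tokens. Let $a_j=(1,V_j)$. For a set of tokens with weights $\omega_j$, define $F(q)=\sum_j\omega_jf(x_j)a_j$. Its first coordinate is the normalizer $Z(q)$ of that weighted set.

\begin{lemma}\label{lem:halve}
Let $n\ge2$ and $0<\zeta,\delta'\le1/2$. There is $M=O(SG\,md^2\log(n/\delta')/\zeta^2)$ such that, given at most $n$ tokens of equal weight, we can keep at most $M$ of them at that weight and at most half of the others at twice that weight, with this guarantee: with probability $1-\delta'$, for all admissible $q$, the vector $F(q)$ changes by at most $\zeta Z(q)$ in Euclidean norm.
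\end{lemma}

\begin{proof}
We may take the weight to be $1$. Keep the set $U$ of Lemma~\ref{lem:peel}. Give the other tokens independent random signs $\sigma_j$, and keep the smaller sign class with weight $2$. The change in $F(q)$ is $\pm\sum_{j\notin U}\sigma_jf(x_j)a_j$.

Each set $Y_\lambda=\{j\notin U:f(x_j)>\lambda\}$ is cut out by the complement of a union of $m$ slabs. Halfspaces cut out at most $(n+1)^{d+1}$ subsets, so at most $(n+1)^{2m(d+1)}$ sets $Y$ arise over all $q$ and $\lambda$. Apply Hoeffding's inequality to each coordinate and take a union bound. With probability $1-\delta'$, all these sets satisfy $\|\sum_{j\in Y}\sigma_ja_j\|_2\le\sqrt{L|Y|}$, where $L=O(md^2\log(n/\delta'))$. By Lemma~\ref{lem:peel}, $Y_\lambda$ is empty for $\lambda\ge\lambda^*=GZ(q)/s$. Cauchy--Schwarz now gives
\[
\Big\|\sum_{j\notin U}\sigma_jf(x_j)a_j\Big\|_2\le\int_0^{\lambda^*}\sqrt{L|Y_\lambda|}\,d\lambda\le\sqrt{L\lambda^*Z(q)}=\sqrt{LG/s}\;Z(q).
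\]
Take $s=\lceil LG/\zeta^2\rceil$ and $M=sS$.
\end{proof}

A \emph{round} applies Lemma~\ref{lem:halve} in parallel to each weight class of a weighted set. Put $H=\lceil\log_2n\rceil$ and $\zeta=\eps/(8H)$. Both $F$ and $Z$ add over disjoint sets. So if each token takes part in at most $H$ successful rounds, the error in $F(q)$ is at most $((1+\zeta)^H-1)Z(q)\le\eps Z(q)/4$. The error in the output is then at most $2(\eps/4)/(1-\eps/4)\le\eps$. Both algorithms below invoke the lemma $\poly(n)$ times, so we take $\delta'=\delta/\poly(n)$.

{\bf Streaming Algorithms.} We prove Theorem~\ref{thm:alg}(1). For the universal set, let $s=\lceil G/\eps\rceil$. Whenever the buffer holds $2sS$ keys, replace it by the set from Lemma~\ref{lem:peel}. A discarded key satisfies $f(x_j)\le\eps\sum_{l\ne j}f(x_l)$, and this remains true as more keys arrive.

For the cache we use merge-and-reduce \cite{BS}. A new token is a summary of height $0$. Whenever two summaries have height $h$, take their union and apply one round, giving a summary of height $h+1$. By induction, a summary of height $h$ has weights in $\{1,2,4,\dots,2^h\}$ and at most $hM+1$ tokens of each weight. Heights are at most $H$, so the cache holds $O(H^3M)$ tokens. Each round draws fresh signs after its input is fixed, and its guarantee covers all queries. The union bound therefore applies to adaptively generated streams as well.

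{\bf Near-Linear Time for Given Queries.} We prove Theorem~\ref{thm:alg}(2). Consider a block of at most $N$ keys and at most $N$ queries. Use the version of Theorem~\ref{thm:slab} in which $\cQ$ is this set of queries. Lemmas~\ref{lem:peel} and~\ref{lem:halve} then hold for $q\in\cQ$, and each layer costs $N\,\poly(S)$ time. Lemma~\ref{lem:peel} gives the columns that can contain large scores. Next apply $H$ rounds to the keys of the block. A round takes a set of size $N'$ to one of size at most $HM+N'/2$. So $O(HM)$ tokens remain, and we evaluate each query on them directly.

Without a mask there is one block. The causal mask is a disjoint union of diagonal entries and dyadic blocks whose side lengths sum to $O(n\log n)$. We process each block and add the estimates of $F(q)$. A score that is large in its row is also large in its block. This gives the stated time.

\section{A Planted Lower Bound}\label{sec:lower}
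We plant a spherical code at a place where $f$ grows quickly. Codes and points in convex position were used for particular functions in \cite{MSSW,TJF,LAK,CFIKKP2}.

\begin{lemma}\label{lem:plant}
Let $f$ be arbitrary, let $\theta>1$, and let $N\ge1$ be an integer with $N-1<\min(G_f(\theta)/9,\,E_{d-2}(\theta))$. There are $N$ keys in $\R^d$ and admissible queries $q_j$ with $A_j(q_j)\ge9/10$ for all $j$.
\end{lemma}

\begin{proof}
The case $N=1$ is trivial. For $\xi$ uniform on the unit sphere of $\R^{d-1}$, the variable $1-\xi_1^2$ has density proportional to $y^{a-1}(1-y)^{-1/2}$, where $a=(d-2)/2$. The second factor is increasing, so $\Pr[1-\xi_1^2<y]\le y^a$. Thus $\Pr[|\xi_1|>1/\theta]\le1/E_{d-2}(\theta)$. We can therefore choose greedily $N$ unit vectors $u_j\in\R^{d-1}$ with $|\langle u_i,u_j\rangle|\le1/\theta$ for $i\ne j$.

Since $9(N-1)<G_f(\theta)$, there are $I=[c-\rho,c+\rho]\subseteq\cL$ and $y\in\theta I\cap\cL$ with $f(y)>9(N-1)\sup_If$. Set $K_j=(1,u_j)$ and $q_j=(c,(y-c)u_j)$. The logit of $q_j$ at $K_j$ is $y$, and its other logits lie in $I$.
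\end{proof}

{\bf Completing Theorems~\ref{thm:main} and~\ref{thm:alg}.} If $1<\Gamma<\infty$, choose $\theta$ with $E_d(\theta)=\Gamma^{3/4}$. Then $G_f(\theta)\ge\Gamma^{1/4}$, and $E_{d-2}(\theta)\ge E_d(\theta)^{1/3}=\Gamma^{1/4}$. So Lemma~\ref{lem:plant} applies to every $N\le\lceil\Gamma^{1/4}/9\rceil$. The same conclusion is trivial if $\Gamma=1$. If $\Gamma=\infty$, then $G_f$ is identically infinite, and taking $\theta$ close to $1$ allows every $N$.

Repeat each key $\lfloor0.9/\eps\rfloor\ge0.45/\eps$ times. Every copy then receives a score of at least $\eps$, which gives the lower bound in Theorem~\ref{thm:main}. For Theorem~\ref{thm:alg}(3), fix the $N\le n$ original keys and give them arbitrary values $\pm e_1$. An approximation within $1/2$ to the output at $q_j$ reveals the $j$-th sign. The summary thus solves the one-way indexing problem on $N$ bits, which requires $\Omega(N)$ bits \cite{KNR}.

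\begin{proof}[Proof of Corollary~\ref{cor:01}]
The function $G_f$ is non-decreasing. If $G_f(2)<\infty$, Lemma~\ref{lem:growth} gives $\Gamma_f(d)\le2G_f(\sqrt d)\le\poly(d)$. If $G_f(2)=\infty$, the same lemma gives $G_f(\theta)=\infty$ for all $\theta>1$, so $\Gamma_f(3)=\infty$. Apply Theorems~\ref{thm:main} and~\ref{thm:alg} and Lemma~\ref{lem:plant}.
\end{proof}

\begin{remark}
The exponent in Theorem~\ref{thm:main} must grow with $m$. Let $f$ be the distance to $\{0,\dots,m-1\}$, so that $\Gamma_f(d)=O(m\sqrt d)$. Use the indicator vectors of the $m$-subsets of $[d]$ as both keys and queries. The attention matrix is the identity, so $u_f(d,\eps)\ge\binom dm$. We do not know the best exponent between $\Omega(m)$ and $O(m^4)$.

The hypothesis of finitely many valleys cannot be dropped either. The function $\sin^2x$ is doubling. Yet for distinct primes $p_1,\dots,p_n$, the scalar keys $1/p_j$ and queries $\pi\prod_{l\ne j}p_l$ again give the identity matrix.
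\end{remark}

\section{Two Sharp Cases}\label{sec:sharp}
\subsection{Score functions with one valley}
When $\cL=\R$, the function $G_f$ is non-decreasing and submultiplicative. So for doubling $f$, the limit $p_f=\lim_{\theta\to\infty}\log G_f(\theta)/\log\theta$ exists and is finite.

\begin{theorem}\label{thm:one}
Let $f:\R\to[0,\infty)$ be doubling, have one valley, and attain its minimum. Let $0<\eps\le1/2$.
\begin{enumerate}
\item If $G_f(\theta)\le C\theta^p$ for all $\theta>1$, then $u_f(d,\eps)=O_{C,p}(d^{\max(1,p/2)}/\eps)$.
\item If $\sup f/\min f=\infty$, then $u_f(d,\eps)=\Omega(d/\eps)$, and $u_f(d,\eps)=d^{\max(1,p_f/2)+o(1)}/\eps$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1 we may assume $p\ge2$. Let $c$ minimize $f$, and put $z_j=x_j-c$, which is linear in $(1,K_j)$. We use a volumetric spanner, constructed as in \cite{BMV}. If there are at most $2d+2$ keys, let $B$ contain them all. Otherwise, working in the span of the vectors $(1,K_j)$, choose $B$ of size $2d+2$ to maximize the determinant of the sum of their outer products. For $j\notin B$, deleting a vector from $B\cup\{j\}$ multiplies the determinant by one minus its leverage score. So $j$ has the least leverage score in $B\cup\{j\}$, which is at most $(d+1)/(2d+3)<1/2$. Hence $z_j^2\le\sum_{b\in B}z_b^2$ for every query.

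Suppose $z_j\ne0$, and put $\alpha_b=\min(1,|z_b/z_j|)$. Then $\sum_b\alpha_b^2\ge1$, so $\sum_b\alpha_b^p\ge|B|^{1-p/2}$. On the interval between $c$ and $x_b$, the supremum of $f$ is $f(x_b)$. If $\alpha_b>0$, the $(3/\alpha_b)$-dilate of this interval contains $x_j$. Thus $\alpha_b^pf(x_j)\le3^pCf(x_b)$, and summing gives
\[
f(x_j)\le3^pC\,|B|^{p/2-1}\sum_{b\in B}f(x_b).
\]
This also holds when $z_j=0$. Peeling $O_{C,p}(d^{p/2-1}/\eps)$ layers proves part 1.

The upper bound in part 2 follows from part 1 with any $p>p_f$. For the lower bound take $\theta=\sqrt d/\ln d$. Then $E_{d-2}(\theta)$ is superpolynomial in $d$, so Lemma~\ref{lem:plant} gives $d^{p_f/2-o(1)}$ keys with scores at least $9/10$. We also get $d-1$ such keys from $K_j=(1,e_j)$ and $q_j=(c,(y-c)e_j)$, where $f(y)>9df(c)$. In both cases, repeat each key $\lfloor0.9/\eps\rfloor$ times.
\end{proof}

\subsection{Softmax on a convex domain}
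By Corollary~\ref{cor:01}, softmax needs a restriction on its inputs. Let $f(x)=e^x$, and let queries and keys lie in a non-empty compact convex set $\mathcal C\subset\R^d$. Write $\Psi(\mathcal C)=\sup_{n,K}\sum_j\max_{q\in\mathcal C}A_j(q)$. As in \cite{KBKW}, there is always a universal set of size at most $\Psi(\mathcal C)/\eps$ for these queries. For the ball of radius $\sqrt R$, Chen et al.\ \cite{CFIKKP2} give the dimension-free bound $O(e^R)$. For a probability measure $\mu$, define
\[
\phi_\mu(x)=\int e^{-\|x-y\|_2^2/2}\,d\mu(y),\qquad\mathcal E(\mu)=\int\phi_\mu\,d\mu .
\]

\begin{theorem}\label{thm:soft}
We have $\Psi(\mathcal C)=1/\inf_\mu\mathcal E(\mu)$, where $\mu$ ranges over probability measures on $\mathcal C$. If $\mathcal C$ is the ball of radius $\sqrt R$ about the origin and $R\le d$, then $\Psi(\mathcal C)=e^R/\mathbb E\,e^{R\xi_1}$, where $\xi$ is uniform on the unit sphere of $\R^d$.
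\end{theorem}

\begin{proof}
Let $q_j$ attain $s_j=\max_qA_j(q)$, so that $1/s_j=\sum_le^{\langle q_j,K_l-K_j\rangle}$. We use Minty's change of variables \cite{Min}, setting $z_j=(q_j+K_j)/2\in\mathcal C$. Pair the terms $(j,l)$ and $(l,j)$ by the AM--GM inequality, and then use $\langle a,b\rangle\le\|(a+b)/2\|_2^2$:
\[
\sum_js_j=\sum_{j,l}s_j^2e^{\langle q_j,K_l-K_j\rangle}\ge\sum_{j,l}s_js_le^{-\langle q_j-q_l,K_j-K_l\rangle/2}\ge\sum_{j,l}s_js_le^{-\|z_j-z_l\|_2^2/2}.
\]
The right side is at least $(\sum_js_j)^2\inf\mathcal E$. This proves the upper bound.

Conversely, take distinct points $y_i\in\mathcal C$ as keys with multiplicities $n_i$, and let $\mu$ give $y_i$ mass $\mu_i$ proportional to $n_ie^{\|y_i\|_2^2/2}$. The query $y_i$ gives the copies of $y_i$ total score $\mu_i/\phi_\mu(y_i)$. By Jensen's inequality these totals sum to at least $1/\mathcal E(\mu)$. Such measures are weakly dense and $\mathcal E$ is weakly continuous, so equality holds.

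For the ball, let $\nu$ be uniform on its boundary, and put $\Phi(a)=\mathbb E\,e^{a\xi_1}$. From $\mathbb E\,\xi_1^{2k+2}=\frac{2k+1}{d+2k}\mathbb E\,\xi_1^{2k}$ we get $\Phi'(a)\le(a/d)\Phi(a)$ for $a\ge0$. At $\|x\|_2=t\sqrt R$ we have $\phi_\nu(x)=e^{-(1+t^2)R/2}\Phi(tR)$, which is therefore non-increasing in $t$ when $R\le d$. Hence $\phi_\nu\ge e^{-R}\Phi(R)=\mathcal E(\nu)$ on the ball. The Gaussian kernel is positive definite, so every $\mu$ satisfies $\mathcal E(\mu)\ge2\int\phi_\nu\,d\mu-\mathcal E(\nu)\ge\mathcal E(\nu)$.
\end{proof}

\begin{remark}
The exponential rate of $e^R/\Phi(R)$ appears in the work of Lucibello and M\'ezard \cite{LM} as a retrieval threshold for \emph{random} spherical patterns. Theorem~\ref{thm:soft} bounds all arrangements of keys and queries.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AHY} P. Agarwal, S. Har-Peled, H. Yu. Robust shape fitting via peeling and grating coresets. \emph{Discrete Comput. Geom.}, 2008.
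\bibitem{AK} B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{Bar} A. Barvinok. Thrifty approximations of convex bodies by polytopes. \emph{Int. Math. Res. Not.}, 2014.
\bibitem{BS} J. Bentley, J. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{J. Algorithms}, 1980.
\bibitem{BMV} A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. NeurIPS, 2023.
\bibitem{CFIKKP1} J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
\bibitem{CFIKKP2} J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Attention under bounded key-query similarity: Space complexity and transformer anisotropy. arXiv:2610.35020, 2026.
\bibitem{CWW} K. Clarkson, R. Wang, D. Woodruff. Dimensionality reduction for Tukey regression. ICML, 2019.
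\bibitem{EV} M. Edwards, K. Varadarajan. No coreset, no cry: II. FSTTCS, 2005.
\bibitem{HP} S. Har-Peled. No coreset, no cry. FSTTCS, 2004.
\bibitem{JLLS} A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying generalized linear models. STOC, 2024.
\bibitem{KBKW} R. Kannan, C. Bhattacharya, P. Kacham, D. Woodruff. LevAttention: Time, space, and streaming efficient algorithm for heavy attentions. arXiv:2410.05462, 2024.
\bibitem{KSHZK} E. Kochetkova, K. Sheth, I. Han, A. Zandieh, M. Kapralov. Streaming attention approximation via discrepancy theory. NeurIPS, 2025.
\bibitem{KNR} I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. \emph{Comput. Complexity}, 1999.
\bibitem{LAK} E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
\bibitem{LM} C. Lucibello, M. M\'ezard. The exponential capacity of dense associative memories. arXiv:2304.14964, 2023.
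\bibitem{Min} G. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 1962.
\bibitem{MSSW} A. Munteanu, C. Schwiegelshohn, C. Sohler, D. Woodruff. On coresets for logistic regression. NeurIPS, 2018.
\bibitem{MMWY} C. Musco, C. Musco, D. Woodruff, T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. FOCS, 2022.
\bibitem{TJF} E. Tolochinsky, I. Jubran, D. Feldman. Generic coreset for scalable learning of monotonic kernels: Logistic regression, sigmoid and more. ICML, 2022.
\bibitem{TWZBF} M. Tukan, X. Wu, S. Zhou, V. Braverman, D. Feldman. New coresets for projective clustering and applications. AISTATS, 2022.
\end{thebibliography}
\end{document}
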